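# Designing One Experiment for Every Target Population

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to design a randomized experiment on a source population when the population to which its results will be transported is not yet known. We propose Determinantal Balance, a rerandomization rule that uses only the source covariates. For every target named afterwards, it admits an estimator of the target's Average Treatment Effect (ATE) that is exactly unbiased for arbitrary potential outcomes and exactly balanced in every assignment. Under a linear model, its variance is within a factor $1+h+O(h^{3/2})$ of that of the best design and unbiased estimator built for that target, where $h$ is the largest leverage score of the source sample. The guarantee needs only $h<1/4$, with no other condition on sample size, dimension or overlap. We prove a matching lower bound for every covariate matrix, so advance knowledge of the target is worth a factor $1+h+o(h)$ in variance. We also give a kernel version, a polynomial-time design with factor $1+h+O(h^2)$, and a variance bound that needs no outcome model.

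## 1 Introduction

An experiment is run once and then used many times. A drug trial is consulted by health systems whose patients differ from the participants and from one another. An online test informs launches in markets that were chosen after it ended. A field experiment is read by governments that its authors never considered. Each of these readers has a different target population, and the assignment of treatments cannot be redone for any of them.

Phan et al. (2021) asked how the goal of generalization should affect the design. Their answer, Target Balance, rerandomizes until the importance-weighted covariates are balanced. It requires one target, with known density ratio, to be fixed in advance. Their finite-sample optimality results compare balance conditions for a fixed estimator, either with one covariate or on average over the regression coefficient. They leave open the worst-case coefficient and the use of estimated weights.

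We ask how much it is worth to know the target at the design stage. The benchmark is an experimenter who knows the target and may use any assignment mechanism and any unbiased estimator. We show that a single design nearly matches this experimenter for all targets at once, and we determine the loss. For every covariate matrix whose largest leverage $h$ is below an absolute constant, the best achievable worst-case variance ratio $\mathcal P$ satisfies
$$1+h-4h^{3/2}\;\le\;\mathcal P\;\le\;1+h+Ch^2 .$$
When the leverages are equal, $h$ is the number of covariates divided by the sample size.

**Contributions.**

- In Section 3 we introduce Determinantal Balance and its estimator. In Section 5.1 we show that the estimator is unbiased and exactly balanced for every target (Theorem 1). The weights may be estimated after the experiment.
- In Section 5.2.1 we bound its variance in finite samples, for every target and every regression coefficient (Theorem 2). If $h\le 0.01$, the variance is within $1.4\%$ of the best possible with a known target. The bound extends to kernel models (Theorem 3).
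- In Section 5.2.2 we show that the term $h$ cannot be removed, for any covariate matrix, by any design or any unbiased estimator (Theorem 4).
- In Section 5.2.3 we attain the factor $1+h+O(h^2)$ in polynomial time (Theorem 5). When $h\log n$ is small, we also control the variance without an outcome model (Theorem 6).

## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $e_i$ for the $i$th coordinate vector. Constants $C,c,h_0$ and those hidden in $O(\cdot)$ are absolute and positive.

The source sample has $n$ units, and we condition on their covariates. Unit $i$ has features $x_i\in\mathbb R^d$, which may be any basis expansion of its covariates. The matrix $X$ with rows $x_i^T$ has rank $d$. Let
$$U=X(X^TX)^{-1/2},\qquad H=UU^T,\qquad h_i=H_{ii}=\|u_i\|^2,\qquad h=\max_i h_i,$$
where $u_i^T$ is row $i$ of $U$. Then $\sum_i u_iu_i^T=I$ and $h\ge d/n$.

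A *design* $\mathcal D$ is a distribution of the assignment $Z\in\{-1,1\}^n$, drawn independently of the potential outcomes. We observe $Y_i^*=Y_i^1$ if $Z_i=1$ and $Y_i^*=Y_i^0$ otherwise.

A *target* is a nonzero vector $w\ge0$ of weights on the source units. For source and target densities $p_S,p_T$, the usual choice is $w_i=p_T/(np_S)$, evaluated at the covariates of unit $i$. If the covariates are distinct, every target arises in this way up to scale. Our upper bounds also hold for signed $w$, which describe contrasts between populations.

**Definition 1.** An estimator $\hat\tau$ is *unbiased for $w$* if, for every fixed table of potential outcomes, its mean over the randomization is $\sum_i w_i(Y_i^1-Y_i^0)$.

Estimators may be nonlinear and may use auxiliary randomness of the design. The importance-weighted estimator $2\sum_i Z_iw_iY_i^*$ is unbiased under Target Balance. As in Phan et al. (2021), unbiasedness is required without a model, and variances are compared under one.

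**Assumption 1.** $Y_i^a=x_i^T\beta_a+\varepsilon_i^a$ for $a\in\{0,1\}$. The errors are independent across units, with mean zero and variance at most $\sigma^2$.

Let $\tau_w=\sum_i w_ix_i^T(\beta_1-\beta_0)$. The *risk* of $\hat\tau$ is the supremum of $\mathbb E(\hat\tau-\tau_w)^2$ over all coefficients and error laws allowed by Assumption 1. For an unbiased estimator this is its worst-case variance. Let $R(\mathcal D,w)$ be the infimum of the risk over estimators unbiased for $w$ under $\mathcal D$. An experimenter who knows the target can approach
$$R^*(w)=\inf_{\mathcal D}R(\mathcal D,w).$$

**Definition 2.** The *value of knowing the target* is
$$\mathcal P=\inf_{\mathcal D}\ \sup_{w\ge0,\ w\ne0}\ \frac{R(\mathcal D,w)}{R^*(w)} .$$

Our estimators have the following form.

**Definition 3.** Random vectors $\alpha^1,\alpha^0\in\mathbb R^n$, independent of the outcomes, are *balanced weights for $w$* if

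1. $\alpha^1$ is supported on the treated units and $\alpha^0$ on the control units;
2. $X^T\alpha^1=X^T\alpha^0=X^Tw$ with probability one;
3. $\mathbb E\alpha^1=\mathbb E\alpha^0=w$.

The associated estimator is $\hat\tau=(\alpha^1-\alpha^0)^TY^*$. Conditions 1 and 3 make it unbiased. Condition 2 makes its error independent of $\beta_0$ and $\beta_1$.

## 3 Designing for Every Target

Target Balance controls the vector $\sum_i Z_iw_ix_i$. No assignment makes this vector vanish for all $w$. We instead make sure that each group can be reweighted cheaply to any target. The cost of reweighting is governed by the matrix imbalance
$$\Delta(z)=\sum_i z_iu_iu_i^T,\qquad \|\Delta(z)\|\le1 .$$

**Definition 4 (Determinantal Balance).** The assignment is generated as follows.

1. Draw $Z$ by independent fair coin flips.
2. Accept it with probability $\det(I-\Delta(Z)^2)$. If it is rejected, start again.
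3. Run the experiment with the accepted $Z$.

Since $I-\Delta^2=(I+\Delta)(I-\Delta)$, the probability of an assignment is proportional to the product of the determinants of the two groups' Gram matrices. In particular, both groups always have full rank.

Once a target $w$ is named, let $\hat\beta_1,\hat\beta_0$ be the least squares coefficients in the two groups, and let $\hat\varepsilon_i$ be the residual of unit $i$ in its own group. We use
$$\hat\tau_w=\sum_i w_ix_i^T(\hat\beta_1-\hat\beta_0)+2\sum_i Z_iv_i\hat\varepsilon_i . \tag{1}$$
With $v=w$ this is the usual augmented estimator, which is generally biased. We choose $v$ to remove the bias. Let $D_z=\operatorname{diag}(1+z_i)$ and
$$\alpha_v(z)=D_z(v-Ub),\qquad b=(I+\Delta(z))^{-1}U^T(D_zv-w). \tag{2}$$
Then (1) equals $(\alpha_v(Z)-\alpha_v(-Z))^TY^*$. We take $v$ to be any solution of the linear system
$$\mathbb E\,\alpha_v(Z)=w, \tag{3}$$
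which involves no outcomes.

Some restriction of the randomization is necessary. Suppose the features are the indicators of $d\ge2$ strata of size $1/h$. Under coin flips or complete randomization, a whole stratum can land in one group. Balanced weights then do not exist for the uniform target, and by Lemma 2 below its risk is infinite, however small $h$ is. Under coin flips this event is typical once $d\gg2^{1/h}$.

## 4 Related Work

**Generalization.** Most methods adjust a completed experiment, by weighting (Stuart et al., 2011), augmentation (Dahabreh et al., 2019) or balancing (Chattopadhyay et al., 2022). Phan et al. (2021) and Dang et al. (2026) build the target into the design. Closest to our question, Zhang et al. (2025) observe that the propensity score minimizing the asymptotic efficiency bound does not depend on the target. That statement concerns marginal assignment probabilities in the large-sample limit. We compare all joint assignment distributions in finite samples, and find that the target has a small but nonzero value.

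**Experimental design.** Rerandomization (Morgan and Rubin, 2012; Li et al., 2018) and the Gram–Schmidt walk (Harshaw et al., 2024) balance the covariates for one estimand. Cytrynbaum (2026) studies the limits of such designs for unadjusted estimators. Determinant criteria for treatment allocation appear in Atkinson (1982). Dereziński and Warmuth (2017) show that least squares on a single volume-sampled subset is unbiased. Our problem concerns a subset and its complement together, and their identities do not apply to it.

**Regression adjustment.** Least squares adjustment is biased under complete randomization (Freedman, 2008), though asymptotically efficient among linear adjustments (Lin, 2013). Lei and Ding (2021) allow growing dimension under conditions that include $h\log d\to0$. Leave-one-out adjustment is exactly unbiased (Wu and Gagnon-Bartsch, 2018), and we use it in Section 5.2.3. Abadie et al. (2025) give exact variances for a ridge version. Their formula contains the raw outcomes, so it is not bounded uniformly over the regression coefficients. The example in Section 3 shows that no estimator can achieve such uniformity under coin flips. Our variance benchmark is due to Godambe and Joshi (1965).

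**Matrix partitions.** Our main lemma adapts the barrier method of Marcus et al. (2015). Products of two determinants were analyzed by Kyng et al. (2020), and the threshold $1/4$ appears in the partition theorem of Bownik et al. (2019). These works produce one well-conditioned split. Least squares on such a split is precise under Assumption 1, but need not be unbiased in the sense of Definition 1. We apply the barrier method to the regression loss, and obtain an inequality for an explicit distribution over splits. Theorem 5 uses the recent partition algorithms of Ezeunala and Jiang (2026), Kathuria (2026) and Jadbabaie et al. (2026).

## 5 Analysis

Section 5.1 treats the expectation of the estimator and Section 5.2 its variance. All proofs are in the supplement. For $h<1/4$ define
$$\bar h=\min\{2h,\ h+3h^{3/2}\},\qquad \kappa=\kappa(h)=\frac{1-\bar h}{1-2\bar h}=1+h+O(h^{3/2}).$$

### 5.1 Expectation

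**Theorem 1.** *Let $h<1/4$. Determinantal Balance accepts each draw with overall probability at least $\kappa^{-2d}$. For every $w\in\mathbb R^n$, equation (3) has a solution $v$, and $\alpha_v(Z),\alpha_v(-Z)$ are balanced weights for $w$. In particular, $\hat\tau_w$ is unbiased for $w$.*

The acceptance probability is bounded below when $h\le1/5$ and $dh$ is bounded.

The theorem conditions on the covariates. Suppose the units are sampled from $p_S$, overlap holds, and both populations share the law of the outcomes given the covariates. With the true importance weights, averaging over the sample shows that $\hat\tau_w$ is unbiased for the target population's ATE. Here one uses coin flips and the importance-weighted estimator on samples with $h\ge1/4$.

All of our bounds also hold conditionally on estimated or clipped weights, provided these are computed without the assignments and outcomes. The remaining error, that of $\tau_w$ as an approximation to the population ATE, is the same for every design.

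The main step compares the regression loss of a random group with that of the full sample. To cover kernels as well, we allow a penalty matrix $\Lambda$. For $g\in[0,\infty)^n$, $y\in\mathbb R^n$ and $m\in\mathbb R^d$, let
$$\psi_g(y,m)=\inf_{b\in\mathbb R^d}\Big\{\sum_i g_i(y_i-u_i^Tb)^2+b^T\Lambda b+2m^Tb\Big\}.$$

**Lemma 1.** *Suppose $\Lambda\succeq0$, $\sum_iu_iu_i^T+\Lambda=I$ and $\max_i\|u_i\|^2=h<1/4$. The average of $\det(I-\Delta(z)^2)$ over $z\in\{-1,1\}^n$ is at least $\kappa^{-2d}$. If $Z$ has probabilities proportional to this determinant, then for all $y$ and $m$,*
$$\mathbb E\,\psi_{\mathbf 1+Z}(y,m)\ \ge\ \psi_{\mathbf 1/\kappa}(y,m).$$

The function $\psi_g$ is concave in $g$, so Jensen's inequality gives $\mathbb E\psi_{\mathbf 1+Z}\le\psi_{\mathbf 1}$. Lemma 1 reverses this inequality at the cost of the factor $\kappa$.

### 5.2 Variance

We first show that nothing is lost by restricting to balanced weights.

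**Lemma 2.** *For every design and every $w\in\mathbb R^n$,*
$$R(\mathcal D,w)=\sigma^2\min\ \mathbb E\big(\|\alpha^1\|^2+\|\alpha^0\|^2\big)\ \ge\ 4\sigma^2\|w\|^2 .$$
*The minimum is over balanced weights for $w$, and is infinite if there are none.*

#### 5.2.1 Finite Sample Variance for All Targets

**Theorem 2.** *Let $h<1/4$. Under Determinantal Balance and Assumption 1, for every $w\in\mathbb R^n$ and all $\beta_0,\beta_1$,*
$$\operatorname{var}(\hat\tau_w)\ \le\ 4\kappa\,\sigma^2\|w\|^2\ \le\ \kappa\,R^*(w).$$

The factor does not depend on $w$, so it does not deteriorate under weak overlap. Some bound on $h$ is needed. If $d>n/2$, every assignment leaves a group without full rank, so every design has infinite risk for some target. Hence $1/4$ cannot be replaced by a number above $1/2$.

The same argument covers nonlinear outcomes and more features than units.

**Theorem 3.** *Replace $x_i^T\beta_a$ in Assumption 1 by $f_a(x_i)$, where $f_0,f_1$ have norm at most $B$ in a reproducing kernel Hilbert space with Gram matrix $K$. Put $\lambda=\sigma^2/B^2$ and redefine*
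$$U=K^{1/2}(K+\lambda I)^{-1/2},\qquad h=\max_i\,[K(K+\lambda I)^{-1}]_{ii}.$$
*If $h<1/4$, then for every $w$, Definition 4 and equations (2)–(3) give an unbiased estimator $(\alpha_v(Z)-\alpha_v(-Z))^TY^*$ with variance at most $4\kappa\sigma^2\|w\|^2$. Under any design, every unbiased estimator has worst-case variance at least $4\sigma^2\|w\|^2$.*

#### 5.2.2 The Value of Knowing the Target

We return to Assumption 1. The next result holds for each covariate matrix individually.

**Theorem 4.** *Let $h<1/4$.*

*(a) The value of knowing the target satisfies $1+h-4h^{3/2}\le\mathcal P\le\kappa(h)$. If signed targets are allowed, the lower bound improves to $1+h$.*

*(b) Let $w$ be the entrywise absolute value of a $N(0,I-H)$ vector. Every design satisfies*
$$\mathbb E_w R(\mathcal D,w)\ge\Big(1+\frac d{5n}\Big)\,\mathbb E_wR^*(w).$$

The hard target in (a) is concentrated on the unit of largest leverage. Part (b) shows that diffuse targets already force a loss of order $d/n$. In both parts, an experimenter who knows the target can balance it perfectly by assignment alone.

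#### 5.2.3 Polynomial Time and Arbitrary Outcomes

We do not know how to sample Determinantal Balance or solve (3) in polynomial time for all $d$. For small $h$ there is an efficient alternative. It reserves for each group a small block of units that spans the feature space, and flips coins for the rest.

**Theorem 5.** *If $h\le h_0$, there is a design depending only on $X$ that admits, for every $w\in\mathbb R^n$, balanced weights with risk at most*
$$4\sigma^2\|w\|^2(1+h+Ch^2).$$
*The assignment and the weights can be computed in polynomial time. In particular, $\mathcal P\le1+h+Ch^2$.*

If $h\log n$ is small, this design is needed only as a fallback for rare, badly imbalanced coin flips. This gives a guarantee without Assumption 1.

**Theorem 6.** *If $n\ge2$ and $h\log n\le c$, the design and weights in Theorem 5 can be chosen to have the following additional property. For all fixed potential outcomes, with residuals $r^a=(I-H)Y^a$, and for every $w$,*
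$$\sqrt{\operatorname{var}(\hat\tau)}\ \le\ \Big(\sum_iw_i^2(r_i^1+r_i^0)^2\Big)^{1/2}+C\sqrt h\,\|w\|_\infty\big(\|r^1\|+\|r^0\|\big).$$

The first term is the standard deviation, under coin flips, of the infeasible estimator that adjusts by both full-sample regressions.

## 6 Conclusion

One experiment can serve every target population, with exact unbiasedness and exact balance. Under the linear model, the cost of not knowing the target is the largest leverage score of the source sample, to first order. This number is available before any treatment is assigned. Two questions remain open here: the value of $\mathcal P$ for $h$ between $1/4$ and $1/2$, and whether the logarithm in Theorem 6 can be removed.

---

# Supplement to "Designing One Experiment for Every Target Population"

Section A proves Lemma 1 and Theorem 1. Section B proves Lemma 2 and Theorems 2 and 3. Section C proves Theorem 4. Section D proves Theorems 5 and 6.

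## A Proofs of Section 5.1

Call a real polynomial *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. We use two standard facts (Borcea and Brändén, 2008; Wagner, 2011).

- If $M_0$ is symmetric and $M_1,\dots,M_k\succeq0$, then $\det(M_0+\sum_j\xi_jM_j)$ is stable.
- Stability is preserved by products, partial derivatives, and substitution of a real number for a variable.

The operator $1+\partial_j$ also preserves stability. Indeed, for nonzero stable $f$, the ratio $\partial_jf/f$ is zero or has negative imaginary part at each point of the product of upper half-planes, so it never equals $-1$.

**Proof of Lemma 1.** Put $t=1/\kappa\in(0,1]$. Then
$$\frac{1-t}{2-t}=\bar h,\qquad h\big(1+\sqrt{1-t^2}\big)\le\bar h. \tag{4}$$
The identity is direct. The inequality follows from $1-t^2\le1$ and $1-t^2\le2(1-t)=2\bar h/(1-\bar h)\le8h$.

*Step 1: the polynomials.* Define
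$$A_g=\Lambda+\sum_ig_iu_iu_i^T,\qquad M_g(s)=\begin{pmatrix}\Lambda&-m\\-m^T&s\end{pmatrix}+\sum_ig_i\binom{u_i}{y_i}\binom{u_i}{y_i}^T.$$
For $g\ge0$, the bordered determinant formula gives
$$\det M_g(s)=\begin{cases}\det A_g\,\big(s+\psi_g(y,m)\big)&\text{if }A_g\succ0,\\ -p^T\operatorname{adj}(A_g)\,p\ \le0&\text{if $A_g$ is singular,}\end{cases} \tag{5}$$
where $p=\sum_ig_iy_iu_i-m$.

For $0\le k\le n$, let $g^\pm=(1\pm z_1,\dots,1\pm z_k,g_{k+1},\dots,g_n)$. Write $\mathbb E_k$ for the uniform average over $z_1,\dots,z_k$, and set
$$f_k(s,g_{k+1},\dots,g_n)=\mathbb E_k\big[\det M_{g^+}(s)\,\det A_{g^-}\big].$$
Each determinant is affine in each $g_i$. For affine functions $F,G$ of one variable,
$$\tfrac12\big(F(2)G(0)+F(0)G(2)\big)=(FG)(0)+(FG)'(0).$$
Hence $f_{k+1}=(1+\partial_{g_{k+1}})f_k\big|_{g_{k+1}=0}$, and every $f_k$ is stable.

Write $f_k(s,t,\dots,t)=sP_k+Q_k(y,m)$, where $P_k=\mathbb E_k[\det A_{g^+}\det A_{g^-}]$. We prove by induction that
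$$P_k\ge t^{2d},\qquad Q_k(y,m)/P_k\ge\psi_{t\mathbf 1}(y,m)\quad\text{for all }y,m. \tag{6}$$
For $k=0$ this follows from $A_{t\mathbf 1}\succeq tI$ and (5).

*Step 2: the roots in the next variable.* Assume (6) for some $k<n$, and let $u=u_{k+1}$. Write
$$f_k(s,\xi,t,\dots,t)=sP(\xi)+Q(\xi).$$
Both $P$ and $Q$ have degree at most two. The polynomial $P$ is stable, has nonnegative coefficients, and satisfies $P(t)=P_k>0$. Its roots are therefore real and nonpositive, so
$$P(\xi)=P_k\,\big(1+\theta_1(\xi-t)\big)\big(1+\theta_2(\xi-t)\big),\qquad\theta_1,\theta_2\ge0 .$$

Let $A_\pm$ denote $A_{g^\pm}$ with all remaining variables equal to $t$. By the symmetry $z\mapsto-z$ and (6),
$$\theta_1+\theta_2=\frac{2\,\mathbb E_k[u^T\operatorname{adj}(A_+)u\,\det A_-]}{P_k}=-\frac{2Q_k(0,u)}{P_k}\le2u^TA_{t\mathbf 1}^{-1}u\le\frac{2\|u\|^2}t .$$
The coefficient of $\xi^2$ in $P$ gives
$$P_k\,\theta_1\theta_2=\mathbb E_k\big[u^T\operatorname{adj}(A_+)u\cdot u^T\operatorname{adj}(A_-)u\big].$$
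Every term in this average is nonnegative. When both matrices are invertible and $u\neq0$, Cauchy–Schwarz and $A_++A_-\preceq2I$ give
$$(u^TA_+^{-1}u)(u^TA_-^{-1}u)\ge\frac{\|u\|^8}{(u^TA_+u)(u^TA_-u)}\ge\|u\|^4 .$$
Thus $\theta_1\theta_2\ge\|u\|^4$. Combining the bounds on the sum and the product with (4),
$$t\max(\theta_1,\theta_2)\le\|u\|^2\big(1+\sqrt{1-t^2}\big)\le\frac{1-t}{2-t}. \tag{7}$$

*Step 3: assigning the next unit.* Let $\mathcal LF=F(0)+F'(0)$, so that $P_{k+1}=\mathcal LP$ and $Q_{k+1}=\mathcal LQ$. By (7), for $j=1,2$,
$$\mathcal L\big[(\xi-t)(1+\theta_j(\xi-t))\big]=(1-t)-t(2-t)\theta_j\ge0. \tag{8}$$
Since
$$P(\xi)/P_k=1+\theta_2(\xi-t)+\theta_1(\xi-t)(1+\theta_2(\xi-t)),$$
we get $P_{k+1}\ge P_k$.

If $\operatorname{Im}\xi>0$, stability implies that the zero $s=-Q(\xi)/P(\xi)$ is not in the upper half-plane. So the real rational function $Q/P$ has nonnegative imaginary part on the upper half-plane. Such a function is an affine function with nonnegative slope plus simple real poles with negative residues. The poles are roots of $P$. A positive slope forces $\deg P\le1$, in which case some $\theta_j$ is zero. Therefore
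$$\frac{Q(\xi)}{P(\xi)}=\frac{Q_k}{P_k}+\sum_{j=1}^2\frac{\mu_j(\xi-t)}{1+\theta_j(\xi-t)},\qquad\mu_1,\mu_2\ge0 .$$
Multiply by $P$ and apply $\mathcal L$. By (8), $Q_{k+1}\ge(Q_k/P_k)P_{k+1}$. This proves (6) for $k+1$.

*Step 4: conclusion.* At $k=n$ we have $A_\pm=I\pm\Delta(z)$, so $P_n$ is the average of $\det(I-\Delta(z)^2)$. By (5), assignments with singular $A_+$ contribute nonpositive terms to $Q_n$. Hence
$$\mathbb E\,\psi_{\mathbf 1+Z}(y,m)\ge Q_n/P_n\ge\psi_{t\mathbf 1}(y,m).\qquad\blacksquare$$

We now pass from losses to weights by duality.

**Lemma A.1.** *In the setting of Lemma 1, equation (3) has a solution for every $w$. For any solution, the vectors $\alpha=\alpha_v(Z)$ and $b$ in (2) satisfy*
$$U^T(\alpha-w)=\Lambda b,\qquad \mathbb E\|\alpha\|^2+2\,\mathbb E\,b^T\Lambda b\le2\kappa\|w\|^2 .$$

**Proof.** Let $m=U^Tw$. For any $v$, the vector $b$ in (2) is the minimizer defining $\psi_{\mathbf 1+z}(v,m)$. Its normal equation is $U^T\alpha=m+\Lambda b$, which is the first claim. Using this equation and $D_z^2=2D_z$,
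$$\psi_{\mathbf 1+z}(v,m)=2v^T\alpha-\tfrac12\|\alpha\|^2-b^T\Lambda b,\qquad\nabla_v\psi_{\mathbf 1+z}(v,m)=2\alpha. \tag{9}$$
The function $\Phi(v)=2w^Tv-\mathbb E\psi_{\mathbf 1+Z}(v,m)$ is a concave quadratic. By Lemma 1,
$$\Phi(v)\le\sup_{b'}\big\{2w^T(v-Ub')-\kappa^{-1}\|v-Ub'\|^2\big\}\le\kappa\|w\|^2 .$$
A concave quadratic that is bounded above attains its maximum. By (9), the equation $\nabla\Phi(v)=0$ is exactly (3). At any solution, (9) gives $\Phi(v)=\frac12\mathbb E\|\alpha\|^2+\mathbb E\,b^T\Lambda b$. ∎

**Proof of Theorem 1.** Take $\Lambda=0$. Lemma 1 gives the acceptance probability. By Lemma A.1, $\alpha_v(Z)$ has mean $w$ and satisfies $U^T\alpha_v(Z)=U^Tw$. It is supported on the treated units by (2). Since $-Z$ has the law of $Z$, the vector $\alpha_v(-Z)$ has the corresponding properties for the control group. ∎

## B Proofs of Sections 5.2 and 5.2.1

**Proof of Lemma 2.** For balanced weights,
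$$\hat\tau-\tau_w=(\alpha^1)^T\varepsilon^1-(\alpha^0)^T\varepsilon^0 .$$
So the risk is at most $\sigma^2\mathbb E(\|\alpha^1\|^2+\|\alpha^0\|^2)$.

Conversely, let $\hat\tau$ be unbiased with finite risk $V$. Take all errors independent $N(0,\sigma^2)$, and draw $\beta_0,\beta_1$ independently from $N(0,L^2I)$. For $z$ in the support of $\mathcal D$, define
$$\alpha_L^1(z)=\sigma^{-2}\mathbb E[(\hat\tau-\tau_w)\varepsilon^1\mid z],\qquad\alpha_L^0(z)=-\sigma^{-2}\mathbb E[(\hat\tau-\tau_w)\varepsilon^0\mid z].$$
Given $z$, the unobserved errors are independent of $\hat\tau-\tau_w$, so these vectors have the required supports. Unbiasedness gives $\mathbb E[\hat\tau-\tau_w\mid\beta,\varepsilon]=w^T(\varepsilon^1-\varepsilon^0)$, so both have mean $w$. By Bessel's inequality,
$$\sigma^2\,\mathbb E\big(\|\alpha_L^1\|^2+\|\alpha_L^0\|^2\big)\le V. \tag{10}$$

The Gaussian vector $\nu=X^T\varepsilon^1/\sigma^2-\beta_1/L^2$ is uncorrelated with $(Y^1,Y^0)$, hence independent of it. So $\mathbb E[\hat\tau\nu\mid z]=0$, while $\mathbb E[\tau_w\nu]=-X^Tw$. Therefore
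$$X^T\alpha_L^1(z)-X^Tw=L^{-2}\,\mathbb E[(\hat\tau-\tau_w)\beta_1\mid z].$$
By Bessel's inequality, the right side has norm at most $L^{-1}\sqrt{V/\mathcal D(z)}$. The same argument applies to $\alpha_L^0$. The support of $\mathcal D$ is finite, so by (10) a subsequence converges as $L\to\infty$. Its limit consists of balanced weights satisfying (10). This proves the identity.

Finally, the supports are disjoint and $\mathbb E(\alpha^1+\alpha^0)=2w$. Hence
$$\mathbb E\big(\|\alpha^1\|^2+\|\alpha^0\|^2\big)=4\|w\|^2+\mathbb E\|\alpha^1+\alpha^0-2w\|^2, \tag{11}$$
which gives the lower bound. ∎

**Proof of Theorem 2.** Lemma A.1 gives $\mathbb E\|\alpha_v(\pm Z)\|^2\le2\kappa\|w\|^2$. The first paragraph of the preceding proof bounds the variance by $4\kappa\sigma^2\|w\|^2$, and Lemma 2 gives $4\sigma^2\|w\|^2\le R^*(w)$. ∎

**Proof of Theorem 3.** Let $\Lambda=\lambda(K+\lambda I)^{-1}$, so that $U^TU+\Lambda=I$ and $UU^T=K(K+\lambda I)^{-1}$. Lemma A.1 applies and gives unbiasedness. The identity $U^T(\alpha-w)=\Lambda b$ implies
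$$(\alpha-w)^TK(\alpha-w)=\lambda\,b^T\Lambda b .$$
So for every $f$ of norm at most $B$,
$$\Big(\sum_i(\alpha_i-w_i)f(x_i)\Big)^2\le B^2\lambda\,b^T\Lambda b=\sigma^2b^T\Lambda b .$$
The errors contribute at most $2\sigma^2\mathbb E\|\alpha\|^2$ to the variance. The two mean functions together contribute at most $4\sigma^2\mathbb E\,b^T\Lambda b$. By Lemma A.1 the total is at most $4\kappa\sigma^2\|w\|^2$.

For the lower bound take $f_0=f_1=0$ and Gaussian errors. The derivations of (10) and (11) use only the supports and means of the weights, so they apply unchanged. ∎

## C Proofs of Section 5.2.2

Fix a design $\mathcal D$. By Lemma 2 and (11),
$$R(\mathcal D,w)=4\sigma^2\big(\|w\|^2+\gamma(w)^2\big),\qquad\gamma(w)^2=\tfrac14\min\mathbb E\|\alpha^1+\alpha^0-2w\|^2 .$$
The constraints are linear in $(\alpha^1,\alpha^0,w)$. So $\gamma$ is finite exactly on a subspace, where $\gamma^2$ is a positive semidefinite quadratic form. In particular, $\gamma$ satisfies the triangle inequality.

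**Lemma C.1.** *(i) For every design, $\gamma(e_i)^2\ge h_i/(1-h_i)$. (ii) If $X^Tg=0$ and $|w_j|=|g_j|$ for all $j$, then $R^*(w)=4\sigma^2\|w\|^2$.*

**Proof.** (i) Take balanced weights for $e_i$ and let $\delta=\alpha^1-\alpha^0$. Then $H\delta=0$, so
$$\delta_i^2=\big(\delta^T(I-H)e_i\big)^2\le(1-h_i)\|\delta\|^2 .$$
Also $Z_i\delta_i=\alpha_i^1+\alpha_i^0$ has mean $2$. Hence $4(1+\gamma(e_i)^2)=\min\mathbb E\|\delta\|^2\ge4/(1-h_i)$.

(ii) Choose $z$ with $z\circ w=g$, and let $Z$ be uniform on $\{z,-z\}$. Then $(\mathbf 1+Z)\circ w$ and $(\mathbf 1-Z)\circ w$ are balanced weights with total squared norm $4\|w\|^2$. ∎

**Proof of Theorem 4.** (a) The upper bound is Theorem 2. For the lower bounds, choose $i$ with $h_i=h$. Let $p_j=|H_{ij}|$ for $j\ne i$ and $p_i=0$, and set
$$w^\pm=(1-h)e_i\pm p,\qquad\|p\|^2=h(1-h),\qquad\|w^\pm\|^2=1-h .$$
Lemma C.1(ii) applies with $g=(I-H)e_i$. So for every design,
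$$\frac{R(\mathcal D,w^\pm)}{R^*(w^\pm)}=1+\frac{\gamma(w^\pm)^2}{1-h}. \tag{12}$$
By the triangle inequality and Lemma C.1(i),
$$\max_\pm\gamma(w^\pm)\ge(1-h)\gamma(e_i)\ge\sqrt{h(1-h)} .$$
This proves the bound $1+h$ for signed targets.

For nonnegative targets we may assume $h\le1/16$, since otherwise the claimed bound is below one. We may also assume that the design has ratio at most $1+h$ for the nonnegative target $p$, since otherwise we are done. Theorem 2 gives $R^*(p)\le4\kappa\sigma^2\|p\|^2$, and $\kappa\le1+8h/3$ in this range. Hence
$$\gamma(p)^2\le\big((1+h)\kappa-1\big)\|p\|^2\le4h\|p\|^2 .$$
It follows that
$$\gamma(w^+)\ge(1-h)\gamma(e_i)-\gamma(p)\ge\sqrt{h(1-h)}\,(1-2\sqrt h).$$
By (12), the nonnegative target $w^+$ has ratio at least $1+h(1-2\sqrt h)^2\ge1+h-4h^{3/2}$.

(b) Write $w_j=|g_j|$ with $g\sim N(0,I-H)$. Lemma C.1(ii) gives $\mathbb E_wR^*(w)=4\sigma^2(n-d)$.

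Let $c_{ij}$ be the correlation of $g_i$ and $g_j$. The absolute value is even, so its Hermite expansion shows that the correlation of $w_i$ and $w_j$ lies in $[0,c_{ij}^2]$. Moreover,
$$\sum_{j\ne i}c_{ij}^2\le\frac{h_i}{1-h}\le\frac13,\qquad\operatorname{var}(w_i)=\Big(1-\frac2\pi\Big)(1-h_i).$$
By Gershgorin's theorem, $\mathbb E\,ww^T\succeq\frac15\operatorname{diag}(1-h_i)$.

If $\gamma$ is finite only on a proper subspace, then $w$ lies outside it with positive probability, and the claim holds. Otherwise Lemma C.1(i) gives
$$\mathbb E\gamma(w)^2\ge\tfrac15\sum_i(1-h_i)\gamma(e_i)^2\ge d/5 .$$
So $\mathbb E_wR(\mathcal D,w)\ge4\sigma^2(n-d+d/5)$, as required. ∎

## D Proofs of Section 5.2.3

Both constructions use leave-one-out residuals. For $T\subseteq\{1,\dots,n\}$ let $G(T)=\sum_{j\in T}u_ju_j^T$. Fix $\eta\ge h$, and call $T$ *good* if $G(T)\succeq\eta I$. For $i\notin T$ define
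$$\rho_i(T)=e_i-\sum_{j\in T}\big(u_j^TG(T)^{-1}u_i\big)e_j\quad\text{if $T$ is good},\qquad\rho_i(T)=0\quad\text{otherwise}.$$
For good $T$, the number $\rho_i(T)^Ty$ is the error at unit $i$ of least squares fitted on $T$. In all cases $U^T\rho_i(T)=0$.

For good $T$ and distinct $i,j\notin T$, write $k_{ij}=u_i^TG(T)^{-1}u_j$, and likewise $k_{ii},k_{jj}\le1$. Direct calculation and the Sherman–Morrison formula give
$$\|\rho_i(T)\|^2=1+k_{ii},\qquad\rho_i(T)^T\rho_j(T)=k_{ij},\qquad\rho_i(T\cup\{j\})=\rho_i(T)-\frac{k_{ij}}{1+k_{jj}}\rho_j(T). \tag{13}$$

Let $z_i$, $i\in F$, be independent fair signs. Let $S$ be the union of $\{i\in F:z_i=1\}$ and a fixed set disjoint from $F$. For a fixed vector $b$, put
$$\ell(b)=\sum_{i\in F}b_iz_i\,\rho_i(S\setminus\{i\}).$$
Then $\mathbb E\ell(b)=0$ and $U^T\ell(b)=0$. Let $R_i=G(S\setminus\{i\})^{-1}$ if that set is good, and $R_i=0$ otherwise. Let $q$ be the largest probability, over $i,j\in F$, that $S\setminus\{i,j\}$ is not good.

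**Lemma D.1.**
$$\mathbb E\|\ell(b)\|^2\le\Big(1+h\max_i\|\mathbb ER_i\|+2h^2\max_i\|\mathbb ER_i^2\|+2nq\Big)\sum_{i\in F}b_i^2 .$$

**Proof.** Abbreviate $\rho_i=\rho_i(S\setminus\{i\})$. The diagonal terms satisfy $\mathbb E\|\rho_i\|^2\le1+h\|\mathbb ER_i\|$.

For $i\ne j$, condition on $T=S\setminus\{i,j\}$. Then $\rho_i$ depends only on $z_j$, and $\rho_j$ only on $z_i$. If $T$ is good, (13) gives
$$\big|\mathbb E[z_iz_j\rho_i^T\rho_j\mid T]\big|=\frac{|k_{ij}|^3}{4(1+k_{ii})(1+k_{jj})}\le\Big|\frac{k_{ij}}{1+k_{jj}}\Big|^3=\big|u_i^TG(T\cup\{j\})^{-1}u_j\big|^3 .$$
If $T$ is not good, the left side is at most $2$. Since $j\in S$ with probability $1/2$, independently of $T$,
$$\sum_{j\in F\setminus\{i\}}\big|\mathbb E\,z_iz_j\rho_i^T\rho_j\big|\le2\,\mathbb E\sum_{j\in S\setminus\{i\}}|u_i^TR_iu_j|^3+2nq .$$
Now $\sum_{j\in S\setminus\{i\}}(u_i^TR_iu_j)^2=u_i^TR_iu_i$. Both this sum and each $|u_i^TR_iu_j|$ are at most $\sqrt h\,\|R_iu_i\|$. So the right side is at most $2h^2\|\mathbb ER_i^2\|+2nq$. The norm of a symmetric matrix is at most its largest absolute row sum, which finishes the proof. ∎

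We use the following result. *There is an absolute $C_0\ge1$ such that, for any vectors with $\sum_ip_ip_i^T=I$ and $\|p_i\|^2\le\epsilon$, some signs satisfy $\|\sum_iz_ip_ip_i^T\|\le C_0\sqrt\epsilon$* (Marcus et al., 2015). *Such signs can be found in deterministic polynomial time* (Ezeunala and Jiang, 2026; Kathuria, 2026; Jadbabaie et al., 2026).

**Proof of Theorem 5.**

*Step 1: blocks.* Let $c_0=1/(64C_0^2)$ and $h_0=c_0/8$. Let $J$ be the largest power of two with $Jh\le c_0$. Then $J\ge8$ and $c_0/(2h)<J\le1/(2h)$.

Halve the sample recursively into $J$ blocks, each time applying the result above to the whitened vectors of the current block. Suppose a block at depth $j$ has Gram matrix $G$ with $2^{-j-1}I\preceq G\preceq2^{-j+1}I$. Its whitened vectors have squared norm at most $2^{j+1}h$. So the Gram matrix of each half lies between $(1-\delta_j)G/2$ and $(1+\delta_j)G/2$, where $\delta_j=C_0\sqrt{2^{j+1}h}$.

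Since $\sum_j\delta_j\le4C_0\sqrt{Jh}\le1/2$, all partial products of the factors $1\pm\delta_j$ lie in $[1/2,2]$. By induction, every final block $B$ satisfies
$$\frac1{2J}I\preceq G(B)\preceq\frac2JI .$$

*Step 2: design and weights.* Choose an ordered pair $(B_+,B_-)$ of distinct blocks uniformly at random. Treat $B_+$, assign $B_-$ to control, and flip fair coins on the remaining set $F$. Take $\eta=1/(2J)\ge h$. Every set containing $B_+$ is good, so $q=0$.

Let $\zeta=\mathbf 1_{B_+}-\mathbf 1_{B_-}$ and define
$$p=\mathbf 1_F\circ\big(U\,G(F)^{-1}U^T(\zeta\circ w)\big),\qquad\tilde w=w+\zeta\circ w-p,\qquad\alpha^1=\tilde w+\ell(\tilde w).$$
Then $U^T\alpha^1=U^Tw$. The vector $\alpha^1$ vanishes on $B_-$ and on the control units of $F$. Exchanging $B_+$ and $B_-$ changes the signs of $\zeta$ and $p$, so $\mathbb E\alpha^1=w$. Define $\alpha^0$ in the same way with the groups exchanged. These are balanced weights, computable in polynomial time.

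Since $G(B_+\cup B_-)\preceq(4/J)I$ and $G(F)\succeq I/2$,
$$\mathbb E\|p\|^2\le\frac8J\,\mathbb E\|\zeta\circ w\|^2=\frac{16}{J^2}\|w\|^2=O(h^2)\|w\|^2. \tag{14}$$

*Step 3: inverse moments.* Fix the two blocks and $i\in F$. Write $2G(S\setminus\{i\})=I+W$, where
$$W=N+W_0,\qquad N=\sum_{j\in F\setminus\{i\}}z_j\Pi_j,\qquad W_0=G(B_+)-G(B_-)-\Pi_i,\qquad\Pi_j=u_ju_j^T .$$
Then $\|W_0\|=O(h)$, $\mathbb EN=0$ and $\mathbb EN^2\preceq hI$. Also
$$\mathbb EN^4\preceq\sum_{j,l}\big(\Pi_j^2\Pi_l^2+\Pi_j\Pi_l^2\Pi_j+\Pi_j\Pi_l\Pi_j\Pi_l\big)\preceq3h^2I .$$
For the first two sums we used $\sum_j\Pi_j^2\preceq hI$. The third equals $\sum_{j,l}H_{jl}^3u_ju_l^T$, whose norm is at most $\max_j\sum_l|H_{jl}|^3\le h^2$. Expanding $W^2$ and applying the triangle inequality in $L^2$ now gives $\|\mathbb EW^2\|=O(h)$ and $\|\mathbb EW^4\|=O(h^2)$.

Every eigenvalue $\xi$ of $W$ satisfies $1+\xi\ge1/J$. Considering $\xi\ge-1/2$ and $\xi<-1/2$ separately,
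$$\frac1{1+\xi}\le1-\xi+2\xi^2+4J\xi^4,\qquad\frac1{(1+\xi)^2}\le4+16J^2\xi^4 .$$
Since $R_i=2(I+W)^{-1}$ and $J\le1/h$, we obtain $\|\mathbb ER_i\|\le2+O(h)$ and $\|\mathbb ER_i^2\|=O(1)$.

*Step 4: variance.* By Lemma D.1,
$$\mathbb E\big[\|\alpha^1\|^2\mid B_+,B_-\big]\le4\|\mathbf 1_{B_+}\circ w\|^2+\big(2+2h+O(h^2)\big)\|\mathbf 1_F\circ w-p\|^2 .$$
Averaging over the exchange of the two blocks cancels the cross term between $w$ and $p$. With (14),
$$\mathbb E\|\alpha^1\|^2\le\big(2+2h+O(h^2)\big)\|w\|^2. \tag{15}$$
The same bound holds for $\alpha^0$, and the claimed risk follows. ∎

**Proof of Theorem 6.**

*Step 1: design and weights.* Take $c$ small enough that $h\le\min\{h_0,1/16\}$ and $h\log n\le1/256$. Let $F$ be the whole sample and $\eta=1/4$. Flip fair coins $z$ and form the provisional weights $\tilde\alpha^1=w+\ell(w)$. Define $\tilde\alpha^0$ in the same way from $-z$. Each has mean $w$, satisfies $X^T\tilde\alpha^a=X^Tw$, and has norm at most $3\sqrt n\,\|w\|$.

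If $\|\Delta(z)\|\le1/4$, both groups remain good after any two units are removed. The provisional weights then have the required supports. In this case we set $Z=z$ and $\alpha^a=\tilde\alpha^a$.

Otherwise we draw a fresh assignment from the design of Theorem 5. We take $\alpha^1$ to be its treated weights for the vector $\tilde\alpha^1$, and $\alpha^0$ to be its control weights for $\tilde\alpha^0$. The assignment rule does not depend on $w$. Since $\mathbb E[\alpha^a\mid z]=\tilde\alpha^a$, the final weights are balanced.

For symmetric $d\times d$ matrices $M_i$ and fair signs, Tropp (2012) gives
$$\mathbb P\Big(\Big\|\sum_iz_iM_i\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{2\|\sum_iM_i^2\|}\Big).$$
So both $q$ and the probability of the fallback are at most $2de^{-1/(32h)}\le2n^{-7}$. By (15), the fallback contributes $O(n^{-6})\|w\|^2$ to $\mathbb E\|\alpha^a\|^2$, and
$$\mathbb E\|\alpha^a-\tilde\alpha^a\|^2=O(n^{-6})\|w\|^2. \tag{16}$$

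*Step 2: risk under Assumption 1.* Write $2G(S\setminus\{i\})=I+W$ as before, now with $W_0=-\Pi_i$. The polynomial $1-\xi+2\xi^2$ is positive, and it dominates $1/(1+\xi)$ for $\xi\ge-1/2$. Hence
$$R_i\preceq2(I-W+2W^2),\qquad R_i\preceq4I .$$
So $\|\mathbb ER_i\|\le2+O(h)$ and $\|\mathbb ER_i^2\|\le16$. Lemma D.1, Step 1 and $h\ge1/n$ show that (15) holds for this design too.

*Step 3: fixed outcomes.* Let $r=r^1$, so $U^Tr=0$. By balance, $(\alpha^1-w)^TY^1=(\alpha^1-w)^Tr$. For the provisional weights,
$$(\tilde\alpha^1-w)^Tr=\sum_iw_iz_ir_i+\sum_iw_iz_i\varphi_i,\qquad\varphi_i=\rho_i(S\setminus\{i\})^Tr-r_i .$$
The function $\varphi_i$ does not depend on $z_i$. Let $\partial_j\varphi_i$ be the average of $z_j\varphi_i$ over $z_j$. For $i\ne j$ we have $\mathbb E\,z_iz_j\varphi_i\varphi_j=\mathbb E\,\partial_j\varphi_i\,\partial_i\varphi_j$. Therefore
$$\mathbb E\Big(\sum_iw_iz_i\varphi_i\Big)^2\le\|w\|_\infty^2\Big(\sum_i\mathbb E\varphi_i^2+\sum_{i\ne j}\mathbb E(\partial_j\varphi_i)^2\Big). \tag{17}$$
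Since $|\varphi_i|\le3\|r\|$, sets that are not good contribute $O(n^2q)\|r\|^2=O(h)\|r\|^2$ to the bracket.

For good $T$ let $\hat b(T)=G(T)^{-1}\sum_{j\in T}u_jr_j$. Because $\sum_{j\in S}u_jr_j=\frac12\sum_jz_ju_jr_j$,
$$\mathbb E\big[\|\hat b(S)\|^2;\,S\text{ good}\big]\le4h\|r\|^2 .$$
If $S\setminus\{i\}$ is good, then $\varphi_i=-u_i^T\hat b(S\setminus\{i\})$. The law of $S\setminus\{i\}$ is that of $S$ conditioned on an event of probability $1/2$. So good sets contribute at most $8h\|r\|^2$ to the first sum in (17).

If $T=S\setminus\{i,j\}$ is good, (13) gives
$$|\partial_j\varphi_i|\le\tfrac12|k_{ij}|\,|r_j-u_j^T\hat b(T)| .$$
The law of $T$ is that of $S$ conditioned on an event of probability $1/4$. So good sets contribute to the second sum at most
$$\mathbb E\Big[\sum_j\big(r_j-u_j^T\hat b(S)\big)^2\,\|G(S)^{-1}u_j\|^2;\,S\text{ good}\Big]\le16h(1+4h)\|r\|^2 .$$

Thus (17) is $O(h)\|w\|_\infty^2\|r\|^2$. By (16), replacing $\tilde\alpha^1$ by $\alpha^1$ adds a term whose mean square is no larger in order. The control group is treated in the same way with $-z$. Hence
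$$\hat\tau-\sum_iw_i(Y_i^1-Y_i^0)=\sum_iw_iz_i(r_i^1+r_i^0)+\mathcal R,\qquad\mathbb E\mathcal R^2\le Ch\|w\|_\infty^2\big(\|r^1\|^2+\|r^0\|^2\big).$$
The signs $z_i$ are independent, and the triangle inequality in $L^2$ completes the proof. ∎
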